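# The solution sets of regularized Navier–Stokes variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable variational inequality with a continuous monotone operator, Browder–Tikhonov regularization produces one curve, which ends at the solution of minimal norm. We determine what it produces for the stationary Navier–Stokes operator, the model example of a nonmonotone Brézis pseudomonotone operator. For bounded constraint sets, on any bounded domain of dimension two or three, the sets of regularized solutions are exactly the zero sets of continuous one-parameter families of finite dimensional maps that point outwards off a compact set, up to homeomorphisms preserving the parameter. Without constraints, every smooth bifurcation diagram without flat points is the complete set of regularized solutions for a small smooth force in a three-dimensional periodic channel, whose height depends on the diagram. The normalized norms of these solutions can be prescribed to any accuracy, subject only to the energy inequality and its asymptotic equality. In such channels the regularized solutions may be unique and strongly convergent, and still miss the minimal norm by an arbitrary factor.

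**Keywords.** variational inequality; B-pseudomonotonicity; Browder–Tikhonov regularization; minimal norm solution; Navier–Stokes operator

**MSC:** Primary: 47J20 Secondary: 49J40; 47J06; 35Q30

## 1 Introduction

Let $X$ be a real Hilbert space with dual $X^*$ and duality map $J$, and let $C\subseteq X$ be nonempty, closed and convex. For $T:X\to X^*$, the variational inequality $\mathrm{VI}(T,C)$ asks for $u\in C$ such that
$$\langle Tu,v-u\rangle\ge0\quad\text{for all }v\in C.$$
Its Browder–Tikhonov regularization is the family $\mathrm{VI}(T+\alpha J,C)$, $\alpha>0$.

If $T$ is continuous and monotone, each regularized problem has one solution. As $\alpha\to0$, this solution converges strongly to the minimal norm solution of $\mathrm{VI}(T,C)$, provided that the latter problem is solvable ([5]; see [2] for perturbed data). Regularization for operators that are pseudomonotone in the sense of Brézis [4] was considered by Liskovets [11] and by Bianchi, Kassay and Pini [3]. In [3], weak cluster points of regularized solutions are shown to be solutions. A minimal norm solution is reached under a further condition, (5.1) of that paper, which involves the minimal norm itself. The example given there to motivate the theory is the Navier–Stokes operator $N$.

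We ask how much of the monotone picture survives for this operator. To this end we study the *Tikhonov set*
$$\Sigma(f,C)=\{(\alpha,u)\in[0,\infty)\times C:\ u\text{ solves }\mathrm{VI}(N-f+\alpha J,C)\},\qquad f\in X^*,\tag{1.1}$$
and write $\Sigma(f)$ when $C=X$. Since $J$ is the Stokes operator, $\Sigma(f)$ consists of all steady flows driven by $f$ at all viscosities $1+\alpha\ge1$.

Some restrictions on $\Sigma(f)$ are classical. An energy inequality holds, the solution is unique for large $\alpha$, and, by the work of Foias and Temam [6], [7], the set is analytic and generically a smooth curve. In the opposite direction there are bifurcation examples, going back to Yudovich [19] and Velte [18], and computations that find thousands of steady states [9]. We know of no published description of the sets that actually occur.

We prove two such descriptions. For bounded $C$, on any bounded domain of dimension two or three, Theorem 1 characterizes the Tikhonov sets up to homeomorphisms preserving $\alpha$. They are as general as the solution sets of a continuous homotopy in finite dimensions.

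Theorem 2, our main result, concerns the equation itself, where only the force is at our disposal and the parameter enters in a fixed way. Every smooth diagram without flat points is the whole of $\Sigma(f)$ for some $f$, in all sufficiently tall three-dimensional periodic channels. Moreover, the ratio $(1+\alpha)\|u\|/\|f\|_*$ can approximate any continuous function on the diagram that takes values in $[0,1]$ and tends to $1$ at infinity. It follows that the minimal norm conclusion of [3] fails for the Navier–Stokes equations once its extra condition is removed. It also follows that regularization can destroy uniqueness, and that no Hölder rate of convergence is valid for all forces and channels.

The mechanism behind Theorem 2 is that a mean flow detunes forced waves, and so makes their Reynolds stress a rational function of the mean velocity. This was found formally by Frisch, She and Sulem [8]. We justify the resulting mean equation for *all* solutions, and show that it can be given any prescribed dependence on the viscosity. The idea of realizing arbitrary finite dimensional objects in a given equation comes from the theory of parabolic dynamics ([14], [17]). We also use weighted estimates of Saint-Venant type, as in [10], and relaxation by fast oscillations, as in control theory [1].

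Section 2 fixes the setting and recalls the classical restrictions. Section 3 treats bounded constraint sets. In Section 4 we reduce the equations in a channel to a planar boundary value problem, and in Section 5 we choose the force. Section 6 contains the main theorem and its consequences.

## 2 Preliminaries and notations

Throughout, $\Omega$ is either a bounded domain in $\mathbb R^2$ or $\mathbb R^3$, or a channel
$$\Omega_L=\mathbb T^2\times(0,L),\qquad \mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2,$$
where $\mathbb T^2$ carries the normalized measure. We set
$$X=\{u\in H^1_0(\Omega):\operatorname{div}u=0\},\qquad\|u\|^2=\int_\Omega|\nabla u|^2 ,$$
and denote the dual norm by $\|\cdot\|_*$ and the $L^p$ norm by $|\cdot|_p$. The embedding $X\subset L^4$ is compact. The Navier–Stokes operator is given by
$$\langle Nu,\varphi\rangle=\langle Ju,\varphi\rangle+b(u,u,\varphi),\qquad b(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w .$$
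One has $b(u,v,v)=0$ and $|b(u,v,w)|\le|u|_4\|v\|\,|w|_4$.

A solution of $Nu+\alpha Ju=f$ is *nondegenerate* if $N'(u)+\alpha J$ is invertible. This operator is a compact perturbation of $(1+\alpha)J$, so injectivity suffices.

**Proposition 1.** Let $f\in X^*$.

i. The equation $Nu+\alpha Ju=f$ is solvable for all $\alpha\ge0$, and uniquely so for large $\alpha$. On $\Sigma(f)$ one has $(1+\alpha)\|u\|\le\|f\|_*$, and $(1+\alpha)\|u\|\to\|f\|_*$ as $\alpha\to\infty$.

ii. For $f$ in a residual set, $\Sigma(f)$ is an analytic curve with finitely many components. Its boundary is the slice $\alpha=0$, and $d\alpha\neq0$ there.

iii. There are $K,\gamma>0$, depending on $f$, such that $\operatorname{dist}(u,N^{-1}(f))\le K\alpha^\gamma$ for all $(\alpha,u)\in\Sigma(f)$ with $\alpha\le1$.

Proof: For i. see [16], Ch. II. The limit follows from $\|(1+\alpha)Ju-f\|_*\le|u|_4^2$. Assertion ii. is the Sard–Smale theorem [15], applied to $(\alpha,u)\mapsto Nu+\alpha Ju$ and to $N$; compare [7].

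For iii., the set $\Sigma(f)\cap\{\alpha\le1\}$ is compact. Near each of its points, the Lyapunov–Schmidt reduction describes the solutions as the zeros of an analytic map $g$ of finitely many variables, one of which is $\alpha$. Łojasiewicz's inequality [12] states that an analytic function locally dominates a multiple of a power of the distance to its zero set. Apply it to $|g|^2+\alpha^2$. □

Two spaces, each equipped with a continuous parameter $\alpha\ge0$, will be called *equivalent* if some homeomorphism between them preserves $\alpha$.

**Definition 1.** A continuous map $\Psi:[0,\infty)\times\mathbb R^n\to\mathbb R^n$ is *admissible* if, outside some compact set, $\Psi(\alpha,\xi)\cdot\xi>0$ whenever $\xi\ne0$.

**Definition 2.** A *diagram* is a pair $(\Gamma,a)$ with the following properties. The curve $\Gamma$ is the disjoint union of a copy of $\mathbb R$ and finitely many circles. The function $a:\Gamma\to\mathbb R$ is smooth, and $a(s)=s$ on the line for large $|s|$. Finally, $a$ has no flat point, that is, at each point some derivative of positive order is nonzero. We put $\Gamma_+=\{a\ge0\}$.

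A curve as in Proposition 1.ii is equivalent to some $\Gamma_+$, unless $\alpha$ is constant on one of its components. Indeed, it has an odd number of boundary points; join all but one of them in pairs below $\alpha=0$, and continue the last one to $-\infty$.

## 3 Tikhonov sets for bounded constraints

We first observe that every matrix is a restriction of $N$.

**Lemma 1.** For every $m\times m$ matrix $M$ there are $U\in X$ and a linear isometry $\iota:\mathbb R^m\to X\cap C_c^\infty$ such that
$$\langle(N+\alpha J)(U+\iota w),\iota z\rangle=(Mw+\alpha w)\cdot z\qquad\text{for all }\alpha,w,z .$$

Proof: We may assume that $\Omega$ contains a ball centred at $0$. In its half $\{x_1>0\}$ we construct solenoidal test fields $U^+$ and $\iota^+w$, the latter linear in $w$, with
$$\|\iota^+w\|^2=\tfrac12|w|^2,\qquad b(U^+,\iota^+w,\iota^+z)+b(\iota^+w,U^+,\iota^+z)=\tfrac12(Mw-w)\cdot z .$$
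The last form is a finite sum of terms $\pm\ell(w)\ell(z)$ and $\ell(w)\ell'(z)-\ell'(w)\ell(z)$, with $\ell,\ell'$ linear. Assign disjoint small balls to these terms. In each ball take a test function $\psi$ with $|\partial_1\psi|_2\ne|\partial_2\psi|_2$, and put $p=(\partial_2\psi,-\partial_1\psi)$. In dimension three, append a zero component to all fields.

For a term of the first kind, let $\iota^+w=\ell(w)p$ in the ball, and let $U^+=c(x_1,-x_2)$ near $\operatorname{supp}p$. The contribution is $c(|p_1|_2^2-|p_2|_2^2)\ell(w)\ell(z)$.

For a term of the second kind, let $\iota^+w=\ell(w)p+\ell'(w)\partial_1p$, and let $U^+=(c,0)$ near $\operatorname{supp}p$. The contribution is $c|\partial_1p|_2^2$ times that term.

In both cases a suitable $c$ gives the required coefficient, and we localize $U^+$ by cutting off its stream function. If the fields $p$ are small, then $\frac12|w|^2-\|\iota^+w\|^2$ is a sum of squares. Further pieces $\ell(w)p$, placed in balls where $U^+=0$, remove this difference.

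Now extend $U^+$ to an odd field $U$, and $\iota^+w$ to an even field $\iota w$. By parity, $\langle JU,\iota z\rangle$, $b(U,U,\iota z)$ and $b(\iota w,\iota w,\iota z)$ vanish, while the remaining terms are doubled. □

**Theorem 1.** Fix $\Omega$. For a space $\Sigma$ with a continuous parameter $\alpha\ge0$, the following are equivalent:

i. $\Sigma$ is equivalent to $\Sigma(f,C)$ for some $f\in X^*$ and some nonempty, bounded, closed and convex $C\subset X$;

ii. $\Sigma$ is equivalent to the zero set of an admissible map $\Psi$, for some $n$.

Given $\Psi$, one can take $f$ smooth and $C$ compact of dimension $2n+2$. The equivalence $\Sigma(f,C)\to\Psi^{-1}(0)$ can then be taken of the form $(\alpha,u)\mapsto(\alpha,\pi u)$, with $\pi$ bounded and linear.

Proof: i.$\Rightarrow$ii. For $u,v\in C$ and $w=u-v$,
$$\langle Nu-Nv,w\rangle=\|w\|^2+b(w,v,w)\ge\tfrac12\|w\|^2-k\|\Pi w\|^2 .$$
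Here $k>0$ and the finite rank orthogonal projection $\Pi$ exist because $C$ is bounded and $X\subset L^4$ is compact. Hence, for $\xi\in\Pi X$, the problem
$$\mathrm{VI}(N+\alpha J+kJ\Pi-kJ\xi-f,\,C)$$
is strongly monotone. Its solution $u(\alpha,\xi)$ is continuous, and is Lipschitz in $\xi$ with constant $k/(\alpha+\frac12)$.

The map $(\alpha,u)\mapsto(\alpha,\Pi u)$ identifies $\Sigma(f,C)$ with the set where $\xi=\Pi u(\alpha,\xi)$. The right-hand side is bounded, and is a contraction for $\alpha\ge k$. Let $\xi_\alpha$ be its fixed point at the parameter $\max(\alpha,k)$. Then
$$\Psi(\alpha,\xi)=\xi+\xi_\alpha-\Pi u(\alpha,\xi+\xi_\alpha)$$
is admissible and has an equivalent zero set.

ii.$\Rightarrow$i. We first improve $\Psi$ without changing its zeros. Extend it evenly in $\alpha$. Interpolating with $\xi$ by a cut-off, we may assume that $\Psi=\xi$ outside a compact set.

On $O=\{\Psi\ne0\}$ choose a smooth $\Psi_1$ with $\Psi_1\cdot\Psi>0$, and a locally finite partition of unity $\{\rho_i\}$ with compact supports. If $\epsilon_i>0$ decrease fast enough, then $\Psi_2=\sum\epsilon_i\rho_i\Psi_1$ is smooth on $\mathbb R^{1+n}$. Replace $\Psi$ by $\chi\Psi_2+(1-\chi)\xi$, where the cut-off $\chi$ equals $1$ on $\operatorname{supp}(\Psi-\xi)$.

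After a dilation of $\xi$, we may therefore assume that, for some large $k$, the map
$$\Phi(s,\xi)=\frac{\Psi(ks,\xi)-\xi}{k(2-s)}$$
is smooth and supported in $\{|s|,|\xi|\le\frac14\}$.

Write $w=(t,s,\xi,\eta)\in\mathbb R^{2+2n}$ and $e=(0,1,0,0)$. For small $\epsilon>0$ put
$$g(w)=\tfrac12|w|^2-1+\epsilon\,\eta\cdot\Phi(s,\xi),\qquad C_0=\{w:\ |w|\le2,\ g(w)\le0,\ t\ge1\},$$
$$Mw=-2kw+(0,\ ks,\ -\eta,\ \eta+\epsilon\xi).$$
The function $g$ is convex on $\{|w|\le2\}$ and positive on the boundary of this ball, and $(\frac65,0,0,0)$ is a Slater point. With $U,\iota$ from Lemma 1, set
$$C=U+\iota(C_0-e),\qquad f=-J\iota Me .$$
Then $\mathrm{VI}(N-f+\alpha J,C)$ is the variational inequality on $C_0$ for the map $w\mapsto Mw+\alpha(w-e)$.

Let $\mu,\tau\ge0$ be the multipliers of $g\le0$ and $t\ge1$, and put $\sigma=\alpha+\mu-2k$. The solutions are the points of $C_0$ that satisfy $\mu g=\tau(t-1)=0$ and
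$$\begin{aligned}
\sigma t&=\tau, &\qquad(\sigma+k)s+\mu\epsilon\,\eta\cdot\partial_s\Phi&=\alpha,\\
\sigma\xi-\eta+\mu\epsilon(\partial_\xi\Phi)^{T}\eta&=0,&(\sigma+1)\eta+\epsilon\xi+\mu\epsilon\Phi&=0 .
\end{aligned}\tag{3.1}$$
In particular $\sigma\ge0$. Since $\mu\le\sigma+2k$, the last equation gives $\eta=O(\epsilon)$, uniformly in $\alpha$.

Suppose that $\sigma=0$. Then $\mu\le2k$, and the third equation gives $\eta=0$. Thus $s=\alpha/k$, which forces $\alpha\le k$. Hence $\mu=2k-\alpha>0$, so $g=0$ and $t=(2-s^2-|\xi|^2)^{1/2}$. The last equation reads $\Psi(\alpha,\xi)=0$. Conversely, each zero of $\Psi$ with $\alpha\le k$ gives such a solution.

Suppose that $\sigma>0$, so that $t=1$. If $\mu=0$, then (3.1) gives $\xi=\eta=0$ and $s=\alpha/(\alpha-k)>1$, which is impossible in $C_0$. Hence $g=0$, and $s^2+|\xi|^2=1+O(\epsilon^2)$. This places $(s,\xi)$ outside $\operatorname{supp}\Phi$. Then (3.1) gives $\xi=\eta=0$, $s=1$ and $\alpha=k+\sigma>k$. Conversely, this point is a solution for every $\alpha>k$, with $\mu=k$.

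Therefore $(\alpha,w)\mapsto(\alpha,\xi)$ is the required homeomorphism. Since $U\perp\iota(\mathbb R^{2+2n})$, the coordinate $\xi$ is a linear function of $u$. □

**Corollary 1.** In every $\Omega$, each of the following occurs for some smooth $f$ and compact convex $C$ such that all regularized problems have a unique solution $u_\alpha$:

i. the solution set of $\mathrm{VI}(N-f,C)$ is homeomorphic to a prescribed nonempty compact set $S\subset\mathbb R^n$;

ii. $u_\alpha$ has no weak limit as $\alpha\to0$;

iii. $\mathrm{VI}(N-f,C)$ has a unique solution $u_0$, and $\|u_\alpha-u_0\|$ tends to $0$ more slowly than a prescribed modulus of continuity.

Proof: For i., assume that $0\in S$ and take $\Psi=(\alpha+\operatorname{dist}(\xi,S))\,\xi$. For ii., take $n=1$ and
$$\Psi=\alpha\big(\xi-(1-\alpha)_+\sin(1/\alpha)\big)+\xi\operatorname{dist}(\xi,[-1,1]).$$
For iii., take $\Psi=\xi-h(\alpha)$, where $h$ is continuous, has compact support, and equals the square root of the modulus near $0$. □

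## 4 Reduction of the equations in a channel

From now on $\Omega=\Omega_L$, with points $(x,y)\in\mathbb T^2\times(0,L)$, and $C=X$. A bar denotes the average in $x$, and $u_h=(u_1,u_2)$. Every $u\in X$ splits orthogonally as
$$u=(W(y),0)+v,\qquad v\in Y=\{v\in X:\bar v=0\}.$$
On each slice, $\overline{|v|^2}\le\overline{|\nabla v|^2}$. Fields are extended by zero to $\mathbb T^2\times\mathbb R$, so the Sobolev and trace constants below do not depend on $L$. Put
$$A_W(v,\varphi)=\int_\Omega\nabla v:\nabla\varphi+(W\cdot\nabla_x)v\cdot\varphi .$$

**Lemma 2.** Let $0<\delta\le1$, $s\in\mathbb R$ and $\chi(y)=1/\cosh(\delta(y-s))$. For $v\in Y$ put
$$E=\int\chi|\nabla v|^2,\qquad\hat v=(\nabla_x\Delta_x^{-1}v_3,0),\qquad\varphi=\chi v-\chi'\hat v .$$
Then $\varphi\in Y$, $\int\chi^{-1}|\nabla\varphi|^2\le16E$, and $A_W(v,\varphi)\ge\big(1-(3+|W|_\infty)\delta\big)E$.

Proof: We have $\operatorname{div}\varphi=\chi'v_3-\chi'v_3=0$. On each slice, $\hat v$ and $\nabla\hat v$ are bounded in $L^2$ by $v$ and $\nabla v$, respectively. Since $|\chi'|,|\chi''|\le\delta\chi$, it follows that
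$$\int\chi^{-1}|\nabla\varphi-\chi\nabla v|^2\le9\delta^2E .$$
Finally, $\int(W\cdot\nabla_x)v\cdot\chi v=0$, and $|\int(W\cdot\nabla_x)v\cdot\chi'\hat v|\le\delta|W|_\infty E$. □

For bounded $W$, the Lax–Milgram theorem gives a unique $v=S_W(g_0,g_1)\in Y$ with
$$A_W(v,\varphi)=\int g_0\cdot\varphi+g_1:\nabla\varphi\qquad\text{for all }\varphi\in Y .$$
If $(3+|W|_\infty)\delta\le\frac12$, Lemma 2 yields
$$\int\chi|\nabla v|^2\le K\int\chi\,(|g_0|^2+|g_1|^2).\tag{4.1}$$
Let $[g]$ be the supremum of the $L^2$ norms of $g$ over the slabs $\mathbb T^2\times(s,s+1)$. Then (4.1) gives $[\nabla v]\le K([g_0]+[g_1])$, where $K$ depends only on a bound for $|W|_\infty$.

We now describe the forces. A *wave* consists of

- a frequency $k_j=(\kappa_j,\pm1)$, with $\kappa_j\in\mathbb Z^2\setminus\{0\}$;
- a vector $p_j\in\mathbb R^3$ orthogonal to $k_j$;
- an envelope $e_j\in C_c^\infty(0,1)$.

Fix finitely many waves with all $\pm\kappa_j$ distinct. Fix also $d\ge0$, and a function $G\in C^\infty_c(0,1)$ with values in the $2\times(1+d)$ matrices. For $\mu$ in
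$$Q=\{\mu=(\lambda,\mu')\in\mathbb R\times\mathbb R^d:\ |\mu'|\le\lambda\le4\}$$
put
$$F_\mu=\lambda L^{-1/2}h-L^{-2}\big(G''(y/L)\mu,\,0\big),\qquad h=\sqrt2\sum_je_j(y/L)\,|k_j|^2p_j\cos(k_j\cdot(x,y)).\tag{4.2}$$

With $\theta_j=\kappa_j/|k_j|^2$ and $r_j=p_{j,3}\,p_{j,h}$, define for $Z\in\mathbb R^2$
$$R(t,Z)=\sum_j\frac{e_j(t)^2\,r_j}{1+(\theta_j\cdot Z)^2},\qquad D(t,Z)=\sum_j\frac{e_j(t)^2|k_j|^2|p_j|^2}{1+(\theta_j\cdot Z)^2}.$$
For $c\in\mathbb R^2$, let $Z_{\mu,c}$ solve
$$Z'=\lambda^2R(t,Z)+G'(t)\mu+c,\qquad Z(0)=0,\tag{4.3}$$
and let $\Phi(\mu,c)=Z_{\mu,c}(1)$ be the endpoint map.

**Proposition 2.** Let $\mathbb D\subset\mathbb R^2$ be a sufficiently large closed disc centred at $0$. For all large $L$ there are smooth maps $\Phi_L:Q\times\mathbb D\to\mathbb R^2$ and $u_L:Q\times\mathbb D\to X$ such that:

i. $u_L(\mu,\cdot)$ maps the zeros of $\Phi_L(\mu,\cdot)$ bijectively onto the set of all solutions of $Nu=F_\mu$. The inverse is $c=-\int_\Omega u_3u_h$. A solution is nondegenerate if and only if $\partial_c\Phi_L$ is invertible at the corresponding zero.

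ii. $\Phi_L\to\Phi$ uniformly, with all derivatives, as $L\to\infty$.

iii. Uniformly on the zeros of $\Phi_L$,
$$\|u_L(\mu,c)\|^2=\lambda^2\Big(\int_0^1D(t,Z_{\mu,c}(t))\,dt+o(1)\Big).$$

Proof: Constants $K$ may depend on the waves and on $G$, but not on $L$ or $\mu$. Testing with $x$-independent fields and with $\varphi\in Y$, we see that $Nu=F_\mu$ is equivalent to
$$W'=\overline{v_3v_h}+L^{-1}\big(G'(y/L)\mu+c\big)\quad\text{for some }c\in\mathbb R^2,\tag{4.4}$$
$$A_W(v,\varphi)+\int v_3W'\cdot\varphi_h+b(v,v,\varphi)=\lambda L^{-1/2}\int h\cdot\varphi\qquad\text{for all }\varphi\in Y.\tag{4.5}$$

*Step 1: bounds for every solution.* The energy inequality gives $\|u\|\le\|F_\mu\|_*\le K\lambda$. Integrating (4.4), we find $c=-\int v_3v_h=-\int u_3u_h$, so $|c|\le K\lambda^2$. Then (4.4) also gives $|W|_\infty+|W'|_\infty\le K$.

Test (4.5) with the field $\varphi$ of Lemma 2. By (4.4), the leading part of the second term has a favourable sign:
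$$\int v_3W'\cdot\chi v_h\ \ge\ \int_0^L\chi\,|\overline{v_3v_h}|^2\,dy-KE/L\ \ge\ -KE/L .$$
The rest of that term is at most $K\delta E$ in absolute value. Sobolev's inequality bounds $|\chi^{1/2}v|_4$ and $|\chi^{1/2}\hat v|_4$ by $KE^{1/2}$. Hence
$$|b(v,v,\varphi)|\le\tfrac12\Big|\int\chi'v_3|v|^2\Big|+|b(v,v,\chi'\hat v)|\le K\delta(|v|_2+|v|_4)E\le K\delta E .$$
The right-hand side of (4.5) is at most $K(\delta L)^{-1/2}E^{1/2}$. For a small fixed $\delta$ and large $L$, we obtain $E\le K/L$, for every $s$.

Write $v=L^{-1/2}w$ and $W(y)=Z(y/L)$. Using (4.4) once more, we conclude that every solution satisfies
$$[\nabla w]+\|Z\|_{C^1[0,1]}+|c|\le K_0,\tag{4.6}$$
with $K_0$ independent of $L$. We take the radius of $\mathbb D$ larger than $K_0$.

*Step 2: elimination of $w$.* Choose $M$ so that $M-2$ exceeds $K_0$, as well as $|\mu|$ and $\|Z_{\mu,c}\|_{C^1}$ on $Q\times\mathbb D$. Consider all $\mu$ and $Z$ with $|\mu|<M$, $Z(0)=0$ and $\|Z\|_{C^1}<M$. Equation (4.5) reads
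$$w=S_W\Big(\lambda h-L^{-1}w_3\,(Z'(y/L),0),\ L^{-1/2}w\otimes w\Big).\tag{4.7}$$
Since $[w\otimes w]\le K[\nabla w]^2$, the right-hand side is a contraction of a fixed ball $\{[\nabla w]\le K_1\}$, with $K_1>K_0$, for large $L$. Its Lipschitz constant is $O(L^{-1/2})$. The fixed point $w=w_L(\mu,Z)$ satisfies
$$[\nabla(w-\lambda S_W(h,0))]\le K|\lambda|L^{-1/2}.$$

The derivative of $S_Wg$ in the direction $\dot W$ is $-S_W((\dot W\cdot\nabla_x)S_Wg,0)$. Thus all derivatives of $S_W$ are bounded uniformly in $L$, in the slab norms. By the implicit function theorem, the same holds for $w_L$.

*Step 3: the stress.* For $s\in[0,L]$ define
$$w^s=\sqrt2\,\operatorname{Re}\sum_j\frac{e^{ik_j\cdot(x,y)}}{1+i\theta_j\cdot W(s)}\Big(e_j(y/L)\,p_j+\frac iL\,e_j'(y/L)\,p_{j,3}\frac{(\kappa_j,0)}{|\kappa_j|^2}\Big).$$
This field belongs to $Y$, and
$$|-\Delta w^s+(W\cdot\nabla_x)w^s-h|\le K(1+|y-s|)/L .$$
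By (4.1) and Step 2, $w-\lambda w^s$ is $O(|\lambda|L^{-1/2})$ in $H^1$ on the slab $|y-s|<1$. Products of different waves have zero average in $x$. Therefore
$$R_L(\mu,Z)(t):=\overline{w_3w_h}(Lt)=\lambda^2\big(R(t,Z(t))+O(L^{-1/2})\big),\tag{4.8}$$
and, on summing over unit slabs,
$$L^{-1}\int|\nabla w|^2=\lambda^2\Big(\int_0^1D(t,Z(t))\,dt+O(L^{-1/2})\Big).\tag{4.9}$$
These estimates are uniform in $(\mu,Z)$. By Step 2, the maps $R_L$, with values in $C[0,1]$, have uniformly bounded derivatives of every order. Interpolation along segments shows that all their derivatives converge as well, uniformly for $|\mu|,\|Z\|_{C^1}\le M-1$.

*Step 4: elimination of $Z$.* Equation (4.4) becomes
$$Z'=R_L(\mu,Z)+G'\mu+c,\qquad Z(0)=0.\tag{4.10}$$
The linearization of (4.3) is a linear initial value problem, hence uniformly invertible. By Step 3 and the implicit function theorem, for large $L$ equation (4.10) has exactly one solution $Z^L_{\mu,c}$ within a fixed $C^1$ distance of $Z_{\mu,c}$. This solution converges to $Z_{\mu,c}$, with all derivatives in $(\mu,c)$.

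Any solution of (4.10) with $\|Z\|_{C^1}\le M-1$ satisfies (4.3) up to $O(L^{-1/2})$. By Gronwall's inequality it lies within that distance, so it equals $Z^L_{\mu,c}$.

With $Z=Z^L_{\mu,c}$, set
$$\Phi_L(\mu,c)=Z(1),\qquad u_L(\mu,c)=\big(Z(y/L)-(y/L)Z(1),\,0\big)+L^{-1/2}w_L(\mu,Z).$$
The only remaining condition is $Z(1)=0$, and (4.6) shows that no solution has been lost. This gives the bijection in i., and also ii.

If a field lies in $\ker N'(u)$, the linearization of (4.4) shows that its mean part is $C^1$. The same two eliminations, applied to the linearized equations, then identify $\ker N'(u)$ with $\ker\partial_c\Phi_L$.

Finally, at a solution we have $|Z'|\le K\lambda$, by (4.8) and (4.10). So the mean flow contributes $O(\lambda^2/L)$ to $\|u\|^2$, and iii. follows from (4.9). □

## 5 Choice of the force

The substitution $u=(1+\alpha)\tilde u$ turns $Nu+\alpha Ju=f$ into $N\tilde u=\lambda f$, where $\lambda=(1+\alpha)^{-2}$. The stress $R$ in (4.3) does not depend on $\lambda$. However, the mean force shifts $Z$ by $G(t)\mu$, and the waves detect $\mu$ through this shift.

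The next lemma shows that this is enough. Related uniform approximation results for ridge functions can be found in [13].

**Lemma 3.** Let $H(\mu,\zeta)$ be a smooth map from $\mathbb R^{1+d}\times\mathbb R^2$ to $\mathbb R^2$, with compact support in $\{\lambda>0\}$. Then $H$ can be approximated, uniformly on $\{\lambda\ge0\}$ together with its derivatives up to a given order $r$, by finite sums
$$\sum_j\frac{r_j}{1+(\theta_j\cdot\zeta+\gamma_j\cdot\mu)^2},\qquad\theta_j=\frac{\kappa_j}{|\kappa_j|^2+1}.\tag{5.1}$$
Here $\gamma_j\in\mathbb R^{1+d}$, $r_j\in\mathbb R^2$, $\kappa_j\cdot r_j\ne0$, and the vectors $\pm\kappa_j\in\mathbb Z^2$ are distinct and avoid a given finite set.

Proof: Write $z=(\mu,\zeta)$, and replace $H$ by $H(z)+H(-z)$. Let $C_0^r$ be the space of functions on $\mathbb R$ whose derivatives up to order $r$ are continuous and vanish at infinity. Fourier inversion in polar coordinates gives
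$$H(z)=\int_{S^{d+2}}g_\omega(\omega\cdot z)\,d\omega,\qquad g_\omega(s)=(2\pi)^{-d-3}\int_0^\infty\widehat H(\rho\omega)\cos(\rho s)\,\rho^{d+2}\,d\rho .$$
The functions $g_\omega$ are even, and depend continuously on $\omega$ in $C_0^r$.

The Riemann sums of the first integral, over partitions of mesh $\delta\to0$, converge uniformly in $z$ with $r$ derivatives. This is clear for bounded $z$. For large $z$, choose $s_0$ such that all $g_\omega$ and their derivatives are small for $|s|\ge s_0$. The band $\{|\omega\cdot z|\le s_0\}$, together with the cells that meet it, has measure $O(s_0/|z|+\delta)$. So both the integral and the sum are small.

We may choose the nodes in the form $\omega=(\omega',\sigma\kappa)$, with $\sigma>0$ and with pairwise nonparallel $\kappa\in\mathbb Z^2\setminus\{0\}$. For such a node put $b_n=\sigma(n^2|\kappa|^2+1)/n$. Then
$$\frac1{1+(\omega\cdot z)^2/b_n^2}$$
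has the form required in (5.1), with frequency $n\kappa$. It therefore suffices to show that, for any $n_0$, the functions $(s^2+b_n^2)^{-1}$, $n\ge n_0$, span a dense subspace of the even functions in $C_0^r$.

Let a bounded functional $\Lambda$ on the even functions annihilate them, and extend it by zero on the odd functions. The function $\phi(\tau)=\Lambda\big((s-\tau)^{-1}\big)$ is holomorphic for $\operatorname{Im}\tau>0$, bounded for $\operatorname{Im}\tau\ge1$, and zero at the points $ib_n$. Since $b_n\to\infty$ and $\sum1/b_n=\infty$, these zeros violate the Blaschke condition. Hence $\phi\equiv0$. Thus $\Lambda$ annihilates all Poisson kernels, and so all Poisson integrals of test functions. These are dense in $C_0^r$, so $\Lambda=0$.

A small change of the $r_j$ ensures that $\kappa_j\cdot r_j\neq0$. □

Let $P=[-\frac12,\infty)\times\{\beta\in\mathbb R^d:|\beta|\le1\}$. The parameter $\beta$ will be used in Section 6 to correct the approximation errors.

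**Proposition 3.** Let $\Psi(\alpha,\beta,\xi)$ be a smooth map from $\mathbb R\times\mathbb R^d\times\mathbb R^2$ to $\mathbb R^2$, equal to $\xi$ outside a compact subset of $\{|\xi|<\varrho\}$. Let $r\in\mathbb N$ and $\epsilon>0$. For all large $L$ there are nonzero forces $f_\beta\in C_c^\infty(\Omega_L)$, $|\beta|\le1$, and smooth maps $\tilde\Psi,V$ on $P\times\{|\xi|\le\varrho\}$, such that:

i. $\|f_\beta\|_{C^r}<\epsilon$ and $\|\tilde\Psi-\Psi\|_{C^r}<\epsilon$.

ii. $V(\alpha,\beta,\cdot)$ maps the zeros of $\tilde\Psi(\alpha,\beta,\cdot)$ bijectively onto the solutions of $Nu+\alpha Ju=f_\beta$. The inverse is given by a smooth function of $(\alpha,u)$. Nondegenerate solutions correspond exactly to zeros at which $\partial_\xi\tilde\Psi$ is invertible.

iii. At all zeros of $\tilde\Psi$,
$$\Big|\frac{(1+\alpha)\|V\|}{\|f_\beta\|_*}-\frac1{\sqrt{1+\xi_1^2}}\Big|<\epsilon .$$

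Proof: After a cut-off we may assume that $\Psi=\xi$ for $\alpha\le-\frac34$. Put $\lambda=(1+\alpha)^{-2}$ and $\mu=\lambda(1,\beta)$. This change of variables sends $P$ into $Q$, with bounded derivatives of all orders.

Choose $\tau\in(0,\frac1{10})$ so that $\lambda>30\tau$ on $\operatorname{supp}(\Psi-\xi)$. Put $\xi=\tau c$ and $\Psi_0(\mu,c)=\tau^{-1}\Psi(\alpha,\beta,\tau c)$, with $\Psi_0=c$ for $\lambda\le0$.

*Step 1: an equation with the required endpoint map.* Identify $\mathbb R^2$ with $\mathbb C$. Choose a smooth function $\vartheta(\mu,c)\in[0,1]$ that is radial in $c$, has compact support in $\{\lambda>30\tau\}$, and equals $1$ on $\operatorname{supp}(\Psi_0-c)$. For small $\epsilon_0>0$, the maps
$$\Theta_\mu(c)=e^{i\pi\vartheta}(c+\epsilon_0\vartheta\Psi_0)$$
are diffeomorphisms of the plane. Indeed, they are $C^1$-small, compactly supported perturbations of the twists $e^{i\pi\vartheta}c$. Considering separately the cases $\vartheta=1$ and $\Psi_0=c$, we find
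$$\Theta_\mu(c)+c=m\Psi_0,\qquad m=1+(1+\epsilon_0\vartheta)e^{i\pi\vartheta}.$$
The factor $m$ is bounded away from $0$.

For $0<t<\frac12$ define $H$ by
$$\lambda^2H\big(t,\mu,t\Theta_{2t\mu}(c)\big)=\partial_t\big(t\Theta_{2t\mu}(c)\big)-c,$$
with $H=0$ for $\lambda\le30\tau$, where the right-hand side vanishes. Put $H=0$ for all other $t$. Multiply $H$ by a cut-off in $\mu$ that equals $1$ on $Q$ and has compact support in $\{\lambda<5\}$. Then $H=0$ for $t\le3\tau$, and $H$ has compact support in $\{\lambda>0\}$. It is smooth up to $t=\frac12$ from the left.

For $\mu\in Q$, the solution of
$$\zeta'=\lambda^2H(t,\mu,\zeta)+c,\qquad\zeta(0)=0,\tag{5.2}$$
equals $t\Theta_{2t\mu}(c)$ until $t=\frac12$. Hence
$$\zeta(1)=\tfrac12\big(\Theta_\mu(c)+c\big)=\tfrac12m\Psi_0 .$$

*Step 2: approximation by waves.* Divide $[0,1]$ into a large even number $l$ of equal intervals. On each interval, freeze $H$ at the left endpoint and replace it by a sum (5.1). Use the empty sum where the frozen map is zero. Choose all the $\pm\kappa_j$ distinct, also between different intervals, and different from $(1,0)$. Let $I_j$ be the interval to which the $j$-th term belongs.

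The endpoint map $\Phi^\flat$ of the resulting equation is as close as we wish to $\frac12m\Psi_0$ in $C^r(Q\times\mathbb R^2)$. In particular, it is bounded away from $0$ for $|c|\ge\varrho/\tau$.

With $s_j=|\kappa_j\cdot r_j|^{1/2}$, put
$$k_j=(\kappa_j,-\operatorname{sgn}(\kappa_j\cdot r_j)),\qquad p_j=(r_j/s_j,\ s_j).$$
Then $p_j\cdot k_j=0$ and $p_{j,3}\,p_{j,h}=r_j$.

Choose smooth $1$-periodic functions $\eta_j$ with disjoint supports and $\int_0^1\eta_j^2=1$. Choose a smooth $1$-periodic matrix function $G_0$ equal to $\theta_j\otimes\gamma_j/|\theta_j|^2$ on $\operatorname{supp}\eta_j$. All these functions are to vanish near the integers. For a multiple $n$ of $l$, put $e_j(t)=\eta_j(nt)$ on $I_j$ and $G(t)=G_0(nt)$ on $\bigcup_jI_j$, and extend them by zero.

In the variable $\zeta=Z-G(t)\mu$, equation (4.3) becomes
$$\zeta'=\lambda^2\sum_j\frac{e_j(t)^2\,r_j}{1+(\theta_j\cdot\zeta+\gamma_j\cdot\mu)^2}+c,\qquad\zeta(0)=0 .$$
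As $n\to\infty$, the functions $e_j^2$ stay bounded and converge weak\* to $1_{I_j}$. By the Arzelà–Ascoli theorem and uniqueness for the limit equation, $\Phi\to\Phi^\flat$ uniformly on compact sets. Gronwall's inequality bounds all derivatives of $\Phi$ independently of $n$, so they converge too. Moreover, $|\Phi-c|$ is bounded independently of $n$.

We may therefore fix $n$ so that $\Phi$ is as close as we wish to $\frac12m\Psi_0$ in $C^r$ for $|c|\le\varrho/\tau$, and is bounded away from $0$ for $|c|\ge\varrho/\tau$.

*Step 3: the norms.* Add one more wave, with $k_0=(1,0,1)$ and $p_0=(0,A,0)$. Its envelope $e_0$ satisfies $\int e_0^2=1$ and is supported in $(0,3\tau)$, close to $2\tau$. Since $r_0=0$, this wave does not change (4.3). On $[0,3\tau]$ we have $Z_{\mu,c}(t)=tc$. Hence
$$\int_0^1D(t,Z_{\mu,c})\,dt=2A^2\int\frac{e_0(t)^2\,dt}{1+(t\xi_1/2\tau)^2}+O(1),\tag{5.3}$$
where the last term is bounded independently of $A$. Take the support of $e_0$ small and $A$ large. Then (5.3), divided by $2A^2$, is uniformly close to $1/(1+\xi_1^2)$.

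Now apply Proposition 2, with a disc $\mathbb D$ of radius larger than $\varrho/\tau$, and set
$$f_\beta=F_{(1,\beta)},\qquad V=(1+\alpha)\,u_L(\mu,c),\qquad\tilde\Psi=2\tau\,\Phi_L(\mu,c)/m(\mu,c).$$
For large $L$, the map $\Phi_L$ has no zero with $|c|\ge\varrho/\tau$, and $\|f_\beta\|_{C^r}=O(L^{-1/2})$. This proves i. and ii.

At a zero, $(1+\alpha)^2\|V\|^2=\lambda^{-2}\|u_L\|^2$, which equals (5.3) up to a uniform $o(1)$. Let $\alpha\to\infty$, so that $\xi\to0$. By Proposition 1.i, $\|f_\beta\|_*^2/2A^2$ is close to $1$. This proves iii. □

## 6 Tikhonov sets without constraints

**Theorem 2.** Let $(\Gamma,a)$ be a diagram, and let $q:\Gamma_+\to[0,1]$ be continuous and tend to $1$ at infinity. Let $r\in\mathbb N$ and $\epsilon>0$. For all sufficiently large $L$ there are a nonzero force $f\in C_c^\infty(\Omega_L)$ with $\|f\|_{C^r}<\epsilon$, and a smooth map $U$ from a neighbourhood of $\Gamma_+$ into $X$, such that:

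i. $s\mapsto(a(s),U(s))$ is a smooth embedding, and it maps $\Gamma_+$ onto $\Sigma(f)$;

ii. for $s\in\Gamma_+$, the solution $U(s)$ is nondegenerate if and only if $a'(s)\ne0$;

iii. for $s\in\Gamma_+$,
$$\Big|\frac{(1+a(s))\|U(s)\|}{\|f\|_*}-q(s)\Big|<\epsilon .$$

Proof: *Step 1: embedding the diagram.* Choose a smooth, compactly supported $z:\Gamma\to\mathbb R^2$ with
$$|(1+z_1^2)^{-1/2}-q|<\epsilon/3\quad\text{on }\Gamma_+ .$$
The function $a$ has finitely many critical points. The pairs $s\ne s'$ with $a(s)=a(s')$ lie in a compact set, and form a curve together with finitely many points. Each of the equations $z(s)=z(s')$ and $z'(s)=0$ imposes two conditions. By Sard's theorem, after a small perturbation of $z$ the map $(a,z)$ embeds $\Gamma$ in $\mathbb R^3=\mathbb R\times\mathbb C$. We identify $\Gamma$ with its image, which coincides with the $\alpha$-axis outside a ball.

*Step 2: an equation for it.* We use the standard construction of a defining map for an oriented link. The normal bundle of $\Gamma$ has a trivialization that is the standard one on both ends. Let $O_1$ be the union of a thin tube around $\Gamma$ and the exterior of a large ball. Then there is a smooth $\psi:O_1\to\mathbb C$ that has $\Gamma$ as its regular zero set and equals $\xi$ outside that ball.

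Put $O_2=\mathbb R^3\setminus\Gamma$. On $O_1\cap O_2$, $\psi$ is the transition function of a complex line bundle over $\mathbb R^3$. This bundle is trivial, so $\psi=\psi_2/\psi_1$, with $\psi_i$ smooth and nowhere zero on $O_i$.

The exterior of a ball is simply connected, so $\psi_1$ has a logarithm there. Dividing both $\psi_i$ by the exponential of a cut-off of this logarithm, we may assume that $\psi_1=1$ outside a larger ball. The map $\Psi^0$, equal to $\psi\psi_1$ on $O_1$ and to $\psi_2$ on $O_2$, has regular zero set $\Gamma$. It equals $\xi$ outside a compact set.

*Step 3: matching the critical points.* Let $s_j$ be the critical points of $a$ in $\Gamma_+$, and let $m_j\ge2$ be the order of the first nonzero derivative of positive order at $s_j$. Put $d=\sum m_j$. For a function $\phi$ on $\Gamma$, let $\mathcal J\phi\in\mathbb R^d$ list its derivatives of orders $0,\dots,m_j-1$ at the points $s_j$.

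Choose $g\in C_c^\infty(\mathbb R^3;\mathbb R^d)$ with $\mathcal J(\beta\cdot g|_\Gamma)=\delta\beta$ for some $\delta>0$. Scaling $g$ down, we may assume that
$$(\alpha,\xi)\mapsto(\alpha+\beta\cdot g(\alpha,\xi),\ \xi)$$
is a diffeomorphism for $|\beta|\le2$. For $|\beta|\le1$, let $\Psi(\cdot,\beta,\cdot)$ be the composition of $\Psi^0$ with its inverse. Extend $\Psi$ by a cut-off, so that $\Psi=\xi$ for $|\beta|\ge2$. For $|\beta|\le1$, its zero set is the regular curve $(a+\beta\cdot g,\,z)$.

Apply Proposition 3 with an order $r'>\max(r,\max_jm_j)$ and an error $\epsilon'$, which we let tend to $0$. All estimates below hold for every $L$ allowed by that proposition.

Fix $\eta\in(0,\frac14)$ such that $a$ has no critical value in $[-\eta,0)$, and put $\Gamma'=\{a\ge-\eta\}$. Restrict $\beta$ to a small closed ball on which $|\beta\cdot g|<\eta/8$. The implicit function theorem, applied in the normal planes of the curve, gives an embedded regular curve of zeros of $\tilde\Psi(\cdot,\beta,\cdot)$,
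$$s\mapsto(a_\beta(s),z_\beta(s)),\qquad s\in\Gamma'.$$
It depends continuously on $\beta$, and tends to $(a+\beta\cdot g,\,z)$ in $C^{r'}$, uniformly in $\beta$. It contains every zero with $\alpha\ge-\eta/2$, because $|\Psi|$ is bounded below away from its zero set. These statements are uniform on the unbounded end, where $\Psi=\xi$ and $a_\beta=a$.

The maps $\beta\mapsto\mathcal J(a_\beta-a)$ converge uniformly to $\delta\beta$. By Brouwer's theorem, they have zeros $\beta=\beta(\epsilon')\to0$. For this $\beta$, put $\tilde a=a_\beta$ and $f=f_\beta$. Then $\tilde a\to a$ in $C^{r'}$, and $\mathcal J\tilde a=\mathcal Ja$.

By Taylor's formula, for small $\epsilon'$ the functions $\tilde a$ and $a$ have the same critical points in $\Gamma'$. At each of them they have the same value and order, and their leading coefficients have the same sign.

*Step 4: conclusion.* On each component of $\Gamma'\setminus\{s_j\}$, both functions are strictly monotone in the same direction. The maps $\tilde a^{-1}\circ a$ on these components combine to a homeomorphism
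$$\sigma:\{a>-\eta/2\}\to\{\tilde a>-\eta/2\},$$
which tends uniformly to the identity as $\epsilon'\to0$.

Near $s_j$ write $a=a(s_j)\pm\phi^{m_j}$ and $\tilde a=a(s_j)\pm\tilde\phi^{m_j}$, with the same sign and with increasing local coordinates $\phi,\tilde\phi$. There $\sigma=\tilde\phi^{-1}\circ\phi$, so $\sigma$ is a diffeomorphism. Put
$$U(s)=V\big(a(s),\beta,z_\beta(\sigma(s))\big).$$
Assertions i. and iii. follow from Proposition 3 for small $\epsilon'$. On a regular curve of zeros, $\partial_\xi\tilde\Psi$ is singular exactly where the tangent has zero $\alpha$-component. This gives ii. □

By Proposition 1.i, the conditions imposed on $q$ are necessary if iii. is to hold for every $\epsilon$. We now return to the questions raised in the introduction.

**Corollary 2.** Each of the following occurs, for some smooth force $f$, in all sufficiently tall channels.

i. Given $\Lambda>1$, every regularized equation has a unique solution $u_\alpha$, which is nondegenerate, and $\|u_\alpha-u_0\|=O(\alpha)$ for a solution $u_0$ of $Nu=f$. Yet this equation has a second solution $u_*$, with $\|u_0\|>\Lambda\|u_*\|$.

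ii. Given an odd integer $m\ge1$, the equation $Nu+\alpha Ju=f$ has a unique solution $u_\alpha$ for every $\alpha\ge0$, and $\alpha^{-1/m}\|u_\alpha-u_0\|$ has a finite positive limit as $\alpha\to0$.

iii. Given $\alpha_0>0$ and $n\in\mathbb N$, the equation $Nu=f$ has a unique solution, which is nondegenerate, while $Nu+\alpha_0Ju=f$ has more than $n$ solutions.

Proof: For i., take the line with $a(s)=s$ and $q=1$, and one circle with $a(s)=\cos s-1$ and $q=0$. Choose $\epsilon<1/(1+\Lambda)$.

For ii., take the line alone, with $a(s)=s^m$ near $0$ and $a'>0$ elsewhere. It suffices to show that $U'(0)\ne0$. For $m>1$ this holds because $(a,U)$ is an embedding. For $m=1$ it follows from $N'(u_0)U'(0)=-Ju_0\neq0$.

For iii., take the line with $a(s)=s$, and $n$ circles with $a(s)=\alpha_0(1+\frac12\cos s)$. □

In case i. the data are exact, and the regularized solutions are unique, bounded and strongly convergent. Thus the selection of a minimal norm solution obtained in [3], Section 5, fails for the Navier–Stokes operator if condition (5.1) of that paper is omitted. Case ii. shows that the exponent in Proposition 1.iii can be arbitrarily small. By Corollary 1.iii, a convex constraint can destroy every Hölder rate.

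**Remark 1.** For integer $L$, the scaling $u\mapsto Lu(L\,\cdot)$, $f\mapsto L^3f(L\,\cdot)$ transfers Theorem 2 to the fixed channel $\Omega_1$, except for the smallness of the force. There it describes all solutions with horizontal periods $2\pi/L$. Equivalently, it describes $\Sigma(f,C)$, where $C$ is the closed subspace of fields with these periods. We make no claim about solutions in $\Omega_1$ that lack this symmetry. Nor do we classify the unconstrained Tikhonov sets that are singular or contain a curve on which $\alpha$ is constant.
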